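# Small Derivation Strategies Can Be Far From Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAO algorithm of Greiner and Orponen is meant to produce, in polynomial time, a nearly optimal strategy for any and-or tree whose retrievals succeed independently. This paper shows that all such strategies can be too large to write out, even as graphs that share substrategies. For large $n$ and $\log_2 n\le S\le n^{1/25}$, we construct a tree with at most $n$ retrievals, each of unit cost and probability $1/2$, on which every strategy with at most $2^S$ nodes (*i.e.*, $S$ bits of working memory) costs $\Omega(n^{c/\log S})$ times the optimum, where $c>0$ is an absolute constant. This holds even if the strategy repeats retrievals, is randomized, and errs with probability $1/3$. Polynomial-size strategies can therefore lose a factor $n^{\Omega(1/\log\log n)}$. With unequal costs and probabilities, trees of depth three already require size $2^{\Omega(n)}$ for a complete strategy to come within 10% of the optimum. All of the bounds are unconditional.

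## 1 Introduction

A derivation process can often save work by suspending one subgoal and turning to a more promising one. It must then remember what it has suspended, or pay to discover it again. This paper shows that the cost of rediscovery cannot be kept within any constant factor when memory is small. This limits every algorithm that outputs explicit strategies, however many training examples it uses.

The rest of this section gives an example and describes earlier work. Section 2 defines the task. Section 3 proves the main lower bound. Section 4 gives sharper bounds in two special situations.

**Framework:** Greiner and Orponen [GO91] view derivation as the evaluation of an and-or tree whose leaves are database retrievals. Their PAO algorithm estimates the success probabilities from samples, and then asks for a strategy that is optimal for the estimates. Its polynomial running time (their Lemma 3.3) rests on a subroutine cited from a then-forthcoming report. The sampling step has since been improved: by a general theorem of Guo, Huang, Tang and Zhang [GHTZ21], $O(n(C/\epsilon)^2\log(1/\delta))$ samples suffice, where $C$ is the total cost of the tree. Our concern is the output.

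The output described in [GO91, Appendix A] is a "strategy tree", which branches on the outcome of each retrieval. Such trees can be exponentially large merely because they contain many copies of one substrategy. The natural repair is to share the copies, which gives a decision diagram (*cf.* [ZLR26]). Every and-or tree with $n$ leaves then has a strategy with $n+2$ nodes, namely depth-first search. Does it always have a small strategy that is nearly optimal?

Consider a knowledge base with three rules for each of $N$ warehouses:

> `Stocked`$_i(x)$ & `Ships`$_i(x)$ $\Rightarrow$ `Deliver`$(x)$
>
> `ByRoad`$_i(x)$ $\Rightarrow$ `Ships`$_i(x)$
>
> `ByAir`$_i(x)$ $\Rightarrow$ `Ships`$_i(x)$

Writing $y_i,a_i,b_i$ for the three retrievals, its tree is

$$H_N=\bigvee_{i=1}^N \; y_i\wedge(a_i\vee b_i).$$

Suppose that air freight is seldom available. A good strategy first goes through the warehouses, trying $y_i$ and, if that succeeds, $a_i$. Only when this fails does it try the $b_i$ of the stocked warehouses. This *two-pass strategy* must remember which warehouses are stocked. A strategy with little memory has to try the $b_i$ too early, or retrieve the $y_i$ twice, or waste retrievals on empty warehouses.

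Retrieving the $y_i$ twice loses only a constant factor. Our main result is that these losses multiply when the example is suitably nested. This is not automatic, because a strategy can evaluate subtrees partially, interleave them, and act on inconclusive evidence.

The closest earlier results concern particular kinds of strategy. Depth-first strategies are optimal for balanced trees with identical leaves [Tar83] and for trees of depth two [GHJM06]. Greiner, Hayward, Jankowska and Molloy [GHJM06] show that they can lose a factor $n^{1-o(1)}$ in general. They also show that "linear" strategies, which follow one fixed order and skip irrelevant retrievals, can be far from optimal. Those results leave open whether some other small strategy is always good. Our main theorem restricts only the size of the strategy.

## 2 The Bounded-Memory Task

An *and-or tree* is a formula over $\wedge$ and $\vee$ in which each variable, or *leaf*, occurs once. Each leaf has a positive cost and a success probability. A *context* $x$ specifies which leaves succeed. It is drawn with independent coordinates and stays fixed while the query is answered.

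A *strategy* is a finite directed graph with a start node and two terminal nodes, $\mathcal S$ and $\mathcal F$. Every other node retrieves one leaf and has one successor for each outcome. In other words, it is a branching program.

- Its *size* is its number of nodes. It *uses $S$ bits* if its size is at most $2^S$.
- It is *complete* if it reaches the correct terminal node in every context.
- Its cost is the total cost of its retrievals. A leaf may be retrieved repeatedly, and is paid for each time.

A *randomized* strategy may also choose its start node and each successor at random. Strategies are deterministic unless we say otherwise. We write $\mathrm{OPT}$ for the least expected cost of a complete strategy of any size. The task is to approach $\mathrm{OPT}$ with few bits, given the exact probabilities.

**Notes:** [1] Any process that keeps $S$ bits between retrievals, including the name of the next leaf, is such a strategy. It may use unlimited computation and arbitrary precomputed tables. A cache of earlier outcomes counts as memory.

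[2] The model of [GO91] also charges for rule arcs. Giving these arcs sufficiently small positive costs preserves our lower bounds and changes $\mathrm{OPT}$ arbitrarily little.

[3] When all leaves have probability $1/2$, we may use negations. Pushing them down to the leaves and renaming the negated leaves gives an ordinary and-or tree with the same distribution.

## 3 The Main Lower Bound

### 3.1 Definitions

Fix integers $S$ and $1\le d\le S$. Let $k$ be the least power of two with $k\ge S^3$, and let $N=k^3$. Throughout this section, $o(1)$ denotes a quantity bounded in absolute value by a function of $k$ alone that tends to $0$.

We build *blocks* of levels $0,\dots,d$. There are three kinds of block, with target probabilities

$$q_1=\frac1{k^2},\qquad q_2=\frac1{2N},\qquad q_3=\frac1{4N}.$$

Write $p_u$ for the probability that a formula $u$ is true. All leaves have cost $1$ and probability $1/2$.

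- A level-$0$ block of kind $t$ is a conjunction of $\log_2(1/q_t)$ leaves.

- A level-$(j+1)$ block of kind $t$ is
$$v=\neg\Big[\;\bigvee_{i=1}^N \big(Y_i\wedge(A_i\vee B_i)\big)\;\vee\;Z\;\Big],$$
built from level-$j$ blocks on disjoint sets of leaves. Each $Y_i$ is a block of kind 1. Each $A_i$ is a disjunction of $k$ blocks of kind 1. Each $B_i$ is a disjunction of $2k^2$ blocks of kind 2. Finally, $Z$ is a disjunction of $m$ blocks of kind 3, where $m$ is the least number for which $p_v\le q_t$.

- The tree $G=G_{S,d}$ is the negated disjunction of $\lceil k^2\ln2\rceil$ level-$d$ blocks of kind 1.

For large $k$, every block $u$ of kind $t$ satisfies $(1-1/N)q_t\le p_u\le q_t$. Indeed, if this holds at level $j$, then

$$\Pr[Y_i\wedge A_i]=\frac{1+o(1)}N,\qquad \Pr[Y_i\wedge(A_i\vee B_i)]=\frac{2+o(1)}N. \tag{1}$$

Without $Z$ we would therefore have $p_v=e^{-2}+o(1)$. Each disjunct of $Z$ multiplies $p_v$ by $1-(1+o(1))/(4N)$. This proves the claim at level $j+1$, and shows that $m=\Theta(N\log k)$. It also follows that $p_G=1/2+o(1)$.

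A level-$0$ block has at most $k$ leaves, and any other block has at most $3k^5$ immediate sub-blocks. Hence, for large $S$, the tree $G$ has at most $k^3(3k^5)^d\le S^{25d}$ leaves. Its depth is at most $3d+2$.

### 3.2 Basic Result

**Theorem 3.1** *There is a constant $S_0$ such that the following holds for all $S\ge S_0$ and $1\le d\le S$. Let $U=2k^2(1.64N)^d$.*

*(a) $G_{S,d}$ has a complete strategy that uses $O(S^{10})$ bits and has expected cost at most $U$.*

*(b) Every randomized strategy for $G_{S,d}$ that uses $S$ bits, and is correct with probability at least $2/3$ over the context and its own choices, has expected cost at least $1.02^d\,U/1600$.*

**Corollary 3.2** *The following hold for trees with unit costs and probabilities $1/2$, and for strategies that may be randomized and err as in (b).*

*(i) For large $n$ and each integer $S$ with $\log_2n\le S\le n^{1/25}$, some tree with at most $n$ leaves forces every $S$-bit strategy to cost $\Omega(n^{1/(900\log_2S)})\cdot\mathrm{OPT}$. For size bounded by any fixed polynomial in $n$, the factor is $n^{\Omega(1/\log\log n)}$.*

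*(ii) For each constant $K$ there are $\gamma>0$ and an infinite family of bounded-depth trees on which cost at most $K\cdot\mathrm{OPT}$ requires size $2^{n^\gamma}$, where $n$ is the number of leaves.*

For (i), take $d=\lfloor\log_2 n/(25\log_2S)\rfloor$. For (ii), fix $d$ with $1.02^d>1600K$ and let $S$ grow.

### 3.3 Proofs

**Proof of Theorem 3.1(a):** Evaluate a level-$0$ block from left to right, stopping at the first failure. This costs at most $2$ in expectation. Evaluate a higher block in three passes, treating sub-blocks recursively and stopping once a true disjunct is found.

1. For each $i$, evaluate and record $Y_i$. If it is true, evaluate all the blocks of $A_i$.
2. For each $i$ with $Y_i$ true, evaluate all the blocks of $B_i$.
3. Evaluate the blocks of $Z$ in turn.

By (1), the first pass evaluates $(1-e^{-1}+o(1))N$ sub-blocks in expectation. The second pass evaluates $B_i$ with probability $(1+o(1))k^{-2}e^{-1-i/N}$, so it contributes $(2e^{-1}-2e^{-2}+o(1))N$. The third is reached with probability $e^{-2}+o(1)$, and then evaluates at most $(4+o(1))N$ sub-blocks in expectation. The total is at most

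$$(1+e^{-1}+2e^{-2}+o(1))N\le1.64N .$$

Whether a sub-block is evaluated is independent of its own leaves. So a level-$j$ block costs at most $2(1.64N)^j$, and $G$ costs at most $U$. Each level of the recursion stores $N+O(\log k)$ bits, for a total of $O(dk^3)=O(S^{10})$. $\square$

The rest of this subsection proves part (b). Put

$$L_j=(1.674N)^j,\qquad M=e^{10},\qquad \eta=k^{-1/4},\qquad T=\lfloor k^2L_d/100\rfloor .$$

We write $a\lesssim b$ for $a\le b+o(1)$, and $a_+$ for $\max(a,0)$.

**Segments:** Take an $S$-bit randomized strategy. Draw in advance its start node and, for each of the first $T$ steps, the successor of each node under each outcome. Fix these choices. If the strategy halts early, let it keep retrieving some fixed leaf. We now have a deterministic $T$-step process whose transitions may depend on the time.

A *segment* $I=(s,t_0,t_1)$ consists of the steps $t_0+1,\dots,t_1$ that the process performs if it is placed at node $s$ at time $t_0$. It is defined for every context, whether or not the real run visits $s$. For a given context, cutting a segment in two gives two segments.

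For a subformula $u$ and a segment $I$, define the following.

- $c_u(I)$ is the number of steps of $I$ that retrieve a leaf of $u$.
- $\pi_u(I)$ is the probability that $u$ is true, given only the outcomes seen in $I$.
- $\ell_u(I)=\pi_u(I)/p_u$.
- $D_u(I)$, the *discounted cost*, is the sum of $1/\ell_u(I')$ over the steps of $I$ that retrieve a leaf of $u$. Here $I'$ is the part of $I$ before that step, and $1/0=\infty$.

For fixed $s$ and $t_0$ and a random context, $\ell_u$ is a martingale in $t_1$ that starts at $1$. Since the leaves are fair coins, one step at most doubles it.

We will prove that most contexts have the following property at every level $j$:

> $(P_j)$ For every level-$j$ block $u$ and every segment $I$, if $\ell_u(I)\ge M$ then $D_u(I)\ge L_j$.

Because $(P_j)$ covers all segments, it charges a second evaluation of $u$ as much as the first.

**Accounts:** A strategy can also work on a block without ever reaching $\ell_u\ge M$. We measure such partial work as follows.

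Fix a level-$j$ block $u$ and a segment $I$. Let $\ell_t$ and $D_t$ be the values of $\ell_u$ and $D_u$ after $t$ steps of $I$, and put $w_t=(1-D_t/L_j)_+$. Let $\tau$ be the first $t$ with $\ell_t\ge M$, or the length of $I$ if there is none. Define

$$r_u(I)=\ell_\tau w_\tau,\qquad g_u(I)=\sum_{t=1}^{\tau}\ell_{t-1}(w_{t-1}-w_t).$$

In units of $L_j$, one may think of $g_u$ as the work done and of $r_u$ as the work remaining.

**Lemma 3.3 (Accounts)** *As $I$ is extended, $r_u+g_u$ is a martingale that starts at $1$ and stays in $[0,3M]$. Always $g_u\le c_u/L_j$. In a context satisfying $(P_j)$, also $r_u\le\min(\ell_u,M)$.*

**Proof:** A step $t\le\tau$ changes $r_u+g_u$ by $w_t(\ell_t-\ell_{t-1})$. The factor $w_t$ is determined before the outcome of that step is seen, so the sum is a martingale.

Since $\ell_{t-1}<M$ for $t\le\tau$, we have $g_u\le M$ and $r_u\le2M$. Each term of $g_u$ is at most $1/L_j$, and vanishes unless its step retrieves a leaf of $u$.

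If $\ell_t$ never reaches $M$, then $r_u\le\ell_u<M$. If it does, then $(P_j)$ gives $w_\tau=0$, so $r_u=0$. $\square$

**Typical contexts:** For a level-$(j+1)$ block $v$ and a segment $I$, define the following functions of $I$:

$$c=\frac{c_v}{NL_j},\qquad y=\frac{\sum_ic_{Y_i}}{NL_j},\qquad z=\frac{c_Z}{4NL_j},$$

$$\alpha_i=\min\Big(1,\frac{c_{A_i}}{kL_j}\Big),\qquad \beta_i=\min\Big(1,\frac{c_{B_i}}{2k^2L_j}\Big),$$

$$\alpha=\frac1k\sum_i\pi_{Y_i}\alpha_i,\qquad \beta=\frac1k\sum_i\pi_{Y_i}\beta_i .$$

A *group* is any of these sets of blocks: the $Y_1,\dots,Y_N$ of one block; the disjuncts of one $A_i$, $B_i$ or $Z$; or the level-$d$ blocks of $G$. Every group has at least $k$ members.

A context $x$ is *typical* if the following hold for every segment, every group $\mathcal U$, and every block $v$ of positive level:

- (T1) $\;\sum_{u\in\mathcal U}(r_u+g_u)\ge(1-\eta)|\mathcal U|$.
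- (T2) $\;\big|\sum_i\pi_{Y_i}-k\big|\le2\eta k$.
- (T3) $\;\big|\beta-\frac1k\sum_iY_i(x)\beta_i\big|\le\eta$, where $Y_i(x)\in\{0,1\}$ is the true value of $Y_i$.

**Lemma 3.4 (Typicality)** *A random context is typical with probability $1-o(1)$.*

Appendix A proves this by a union bound over the segments. It is the only place where the bound on memory is used.

In a typical context satisfying $(P_j)$, Lemma 3.3 and (T1) show that every group $\mathcal U$ of level-$j$ blocks satisfies

$$\sum_{u\in\mathcal U}\ell_u\;\ge\;\sum_{u\in\mathcal U}r_u\;\ge\;(1-\eta)|\mathcal U|-\frac1{L_j}\sum_{u\in\mathcal U}c_u . \tag{2}$$

**Lemma 3.5 (One Block)** *Fix a typical context satisfying $(P_j)$, a level-$(j+1)$ block $v$, and a segment $I$ with $c(I)\le2M$. Then:*

*(i) $c\ge y+2\beta+4z$.*

*(ii) $\ln\ell_v\lesssim\alpha+\beta+z$.*

*(iii) $\alpha\lesssim\min(1,y)$ and $\beta\lesssim\min(1,y)$.*

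*(iv) $y(I')-\beta(I')\lesssim y(I)-\beta(I)$ for every prefix $I'$ of $I$.*

Part (iv) says that new progress on the $B_i$ requires new work on the $Y_i$. The three-pass strategy, with its larger memory, violates it.

**Proof:** (i) We have $c_{B_i}/(NL_j)\ge2\beta_i/k$ and $\pi_{Y_i}\le1$. Sum over $i$ and add the costs of the $Y_i$ and of $Z$.

(ii) Given the outcomes seen in $I$, disjoint subformulas are still independent. Hence

$$\ln\pi_v\le-\sum_i\pi_{Y_i}\pi_{A_i\vee B_i}-\sum_{u\in Z}\pi_u .$$

By (2), we have $\sum_{u\in A_i}\pi_u\ge(1-\alpha_i-o(1))/k$; this is trivial when $\alpha_i=1$. The same holds for $B_i$ and $\beta_i$. Now use $1-\prod(1-\pi_u)\ge1-e^{-\sum\pi_u}$, together with $1-e^{-a}\ge a-a^2$ for $|a|\le1$. This gives

$$\pi_{A_i\vee B_i}\ge(2-\alpha_i-\beta_i-o(1))/k .$$

By (T2), the first sum is therefore $\gtrsim2-\alpha-\beta$.

Let $p$ be the probability of a disjunct of $Z$. Since $mp=O(\log k)$, inequality (2) shows that the second sum is $\gtrsim mp-z$. Finally, (1) gives $\ln p_v=-2-mp+o(1)$. Subtracting proves (ii).

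(iii) The bounds by $1$ follow from (T2). Now let $p=p_{Y_i}$, so that $p/k=(1+o(1))/N$. Since $0\le r_{Y_i}\le\min(\ell_{Y_i},M)$ and $0\le\alpha_i\le1$,

$$\alpha=\frac pk\sum_i\ell_{Y_i}\alpha_i\;\le\;\frac pk\sum_i\ell_{Y_i}-\frac pk\sum_ir_{Y_i}+\frac{pM}k\sum_i\alpha_i .$$

The first term is $\lesssim1$ by (T2). The subtracted term is $\gtrsim1-y$ by (2). The last term is $o(1)$, because $c\le2M$ implies $\sum_i\alpha_i\le2MN/k$. Hence $\alpha\lesssim y$. The same argument applies to $\beta$, since also $\sum_i\beta_i\le2MN/k$.

(iv) Let $J$ be the part of $I$ after $I'$. Then $\beta_i(I)\le\beta_i(I')+\beta_i(J)$. Applying (T3) to all three segments gives $\beta(I)\le\beta(I')+\beta(J)+3\eta$. Part (iii), applied to the segment $J$, gives $\beta(J)\lesssim y(J)=y(I)-y(I')$. $\square$

**Lemma 3.6 (All Levels)** *For large $S$, every typical context satisfies $(P_0),\dots,(P_d)$.*

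**Proof:** If $\ell_u(I)\ge M$, then $I$ retrieves some leaf of $u$, and the first such step contributes $1$ to $D_u$. This proves $(P_0)$.

Assume $(P_j)$. Let $v$ be a level-$(j+1)$ block with $\ell_v(I)\ge M$. For $0\le h\le10$, let $I_h$ be the shortest prefix of $I$ with $\ell_v\ge e^h$. Before every step of $I_h$ we have $\ell_v<e^h$.

If $c(I_{10})>2M$, then $D_v(I)\ge2NL_j\ge L_{j+1}$, and we are done. So we may apply Lemma 3.5 to every $I_h$.

First observe that

$$\frac{D_v(I)}{NL_j}\;\ge\;\int_0^{10}e^{-h}c(I_h)\,dh+e^{-10}c(I_{10}). \tag{3}$$

Indeed, a step of $I_{10}$ taken when $\ell_v=\ell$ belongs to $I_h$ only if $h>\ln\ell$. Its total weight on the right is thus at most $\int_{\ln\ell}^{10}e^{-h}dh+e^{-10}=1/\ell$.

On $I_h$, parts (i)–(iii) of Lemma 3.5 give $h\lesssim\alpha+\beta+z$, $\;c\gtrsim\alpha+2\beta+4z$, and $\alpha,\beta\lesssim1$. Therefore

$$c(I_h)\gtrsim\phi(h):=\max(h,\;2h-1,\;4h-5).$$

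Put $\Delta(h)=c(I_h)-\phi(h)$, so that $\Delta(h)\gtrsim0$.

We next show that this bound cannot be tight at both $h$ and $h+2$, for $0<h\le1$. Let primed quantities refer to $I_h$ and unprimed ones to $I_{h+2}$. By parts (i)–(iii), and then part (iv),

$$3h-2c'\;\lesssim\;3(y'+\beta'+z')-2(y'+2\beta'+4z')\;\le\;y'-\beta'\;\lesssim\;y-\beta .$$

Also,

$$3\beta+4z=4(\alpha+\beta+z)-4\alpha-\beta\;\gtrsim\;4(h+2)-5=\phi(h+2).$$

Adding these inequalities and using (i) gives $c\gtrsim3h-2c'+\phi(h+2)$. Since $\phi(h)=h$ in this range, this says that

$$2\Delta(h)+\Delta(h+2)\gtrsim h .$$

As $2e^{-2}<1$, it follows that $e^{-h}\Delta(h)+e^{-h-2}\Delta(h+2)\gtrsim he^{-h-2}$.

Now substitute $c(I_h)=\phi(h)+\Delta(h)$ into (3). Integrating by parts, the contribution of $\phi$ is

$$\int_0^{10}e^{-h}\phi'(h)\,dh=1+e^{-1}+2e^{-2}-4e^{-10}>1.63836 .$$

The contribution of $\Delta$ is, up to $o(1)$, at least

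$$\int_0^1he^{-h-2}\,dh=e^{-2}(1-2/e)>0.03576 .$$

The total exceeds $1.674$ once $k$ is large. The required size of $k$ does not depend on $j$. Hence $D_v(I)\ge L_{j+1}$. $\square$

**Proof of Theorem 3.1(b):** Let $I$ be the whole $T$-step run, and let $p\le k^{-2}$ be the probability of a level-$d$ block of $G$. In a typical context, Lemma 3.6 and (2) give

$$\ln\pi_G(I)\le-p\sum_u\ell_u\le-p\Big((1-\eta)k^2\ln2-\frac T{L_d}\Big)\lesssim-\ln2+0.01 .$$

So $\pi_G\le0.506$ in every typical context. An answer given within $T$ steps depends only on the outcomes seen. The probability of giving the correct answer within $T$ steps is therefore at most

$$E[\max(\pi_G,1-\pi_G)]=E[1-\pi_G]+E[(2\pi_G-1)_+]\le\tfrac12+0.012+o(1)\le0.52 .$$

This holds for every way of fixing the random choices, and so for their average. A strategy that is correct with probability $2/3$ thus makes more than $T$ retrievals with probability at least $2/3-0.52>1/8$. Its expected cost is at least $k^2L_d/800$. Since $1.674/1.64>1.02$, this is at least $1.02^d\,U/1600$. $\square$

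## 4 Extensions to Trees of Depth Three

At depth two, a strategy of size $n+2$ is optimal [GHJM06]. This section shows that the situation changes at depth three. Both results use the tree $H_N$ of Section 1, which has $n=3N$ leaves. Appendix B gives the proofs.

### 4.1 Fully Exponential Size

Every tree has an optimal strategy of size at most $3^n+2$, with one node for each partial assignment. Up to the constant in the exponent, this can be necessary even for a rough approximation.

**Theorem 4.1** *Give $y_i,a_i,b_i$ the costs $1,2,2$ and the probabilities $\frac12,\;1-4^{-1/N},\;N^{-2}$. For large $N$, we have $\mathrm{OPT}\le1.943N$, while every complete strategy of size at most $2^{N/10^5}$ has expected cost at least $2.148N$.*

The total cost here is $C=5N$, so the excess is more than both $\mathrm{OPT}/10$ and $C/25$. Hence any PAO algorithm that writes out a complete strategy, as a tree or as a graph, needs time $2^{\Omega(n)}$. This is so even when $\epsilon=C/25$ and the probabilities are given exactly.

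### 4.2 Strategies That Never Repeat a Retrieval

The strategies of [GO91] perform each retrieval at most once per query. Under that restriction, the loss can be nearly linear.

**Theorem 4.2** *Let $N$ be large, let $S$ be an integer with $3\le S\le N/(32\ln N)$, and put $R=\lfloor N/(16S\ln N)\rfloor$. Give $y_i,a_i,b_i$ the costs $1,R,SR^2$ and the probabilities $\frac1R,\frac1{4S},\frac12$. Every complete $S$-bit strategy that retrieves no leaf twice in any context has expected cost at least*

$$\frac R{360}\,\mathrm{OPT}=\Omega\Big(\frac n{S\log n}\Big)\,\mathrm{OPT}.$$

For polynomial size, the factor is $\Omega(n/\log^2n)$.

## 5 Conclusion

These results draw on several lines of research. The union bound over the nodes at which a piece of the computation may begin is due to Borodin and Cook [BC82]. Their method normally needs many output bits; here the retrievals from the $B_i$ play that role. Gao, Ji and Xie [GJX26], building on work of Hao, Huang and Liu, also let one part of the input select the locations that must be read in another. They obtain polynomial query–space gaps, even for quantum algorithms, for functions designed for that purpose. Our functions are and-or trees, which can always be evaluated in logarithmic space without repeating a retrieval. The martingale in Appendix A is in the style of the direct product theorems for decision trees [NRS99, Dru12]. What we add is the nested tree and the discounted cost, which together let the loss multiply from level to level.

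There is also a parallel in heuristic search, where iterative deepening [Kor85] replaces memory by repeated work. Mahanti *et al.* [MGN+92] show that limited-memory best-first algorithms cannot always do this with constant overhead. Theorem 3.1 shows that no small-memory algorithm can always do so for and-or trees, even on average over fair coins.

Two limits should be noted. We do not know whether the factor in Corollary 3.2(i) is the largest possible. Also, our bounds do not exclude a short program that chooses each retrieval from a large table of earlier outcomes. They show that an efficient PAO algorithm for all and-or trees would have to return an implicit strategy, and that this strategy would sometimes need $\Omega(n)$ bits of working memory.

## A Proof of Lemma 3.4

Let $V_1,V_2,\dots$ be finitely many martingales with values in $[0,1]$, whose initial values are constants with sum $\mu$. Suppose that at each step at most one of them can change, and that it is known beforehand which one. Then at any fixed time, for $0<\eta<1$,

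$$\Pr\Big[\,\big|\textstyle\sum_iV_i-\mu\big|>\eta\mu\Big]\le2e^{-\eta^2\mu/3}. \tag{4}$$

To see this, fix a real $\lambda$. Convexity gives $e^{\lambda V_i}\le1+(e^\lambda-1)V_i$. The product of the right-hand sides is a martingale, because only one factor changes at a time. So $E[e^{\lambda\sum V_i}]\le\exp((e^\lambda-1)\mu)$. This is the moment bound from which the usual Chernoff bounds, and hence (4), follow.

Fix a segment. For (T1), apply (4) to $V_u=(r_u+g_u)/(3M)$, using Lemma 3.3. Here $\mu=|\mathcal U|/(3M)\ge k/(3M)$. For (T2), apply (4) to $V_i=\pi_{Y_i}$. Here $(1-1/N)k\le\mu\le k$.

For (T3), condition on the outcomes seen in the segment, and suppose that they satisfy (T2). The $\beta_i$ are then fixed, and the $Y_i(x)$ are independent with means $\pi_{Y_i}$. The sum $\sum_i(Y_i(x)-\pi_{Y_i})\beta_i$ has variance at most $2k$ and terms bounded by $1$. By Bernstein's inequality, its absolute value exceeds $\eta k$ with probability at most $2e^{-\eta^2k/5}$.

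Each of these failure probabilities is $\exp(-\Omega(\sqrt k))=\exp(-\Omega(S^{3/2}))$. There are at most $2^S(T+1)^2$ segments, where $T\le S^{25d}$. There are at most $(d+1)S^{25d}$ blocks, and no more groups than blocks. Since $d\le S$, the number of conditions is $\exp(O(S\log S))$, and the union bound completes the proof. $\square$

## B Proofs for Section 4

**Proof of Theorem 4.1:** Put $q=1-4^{-1/N}$. The first pass of the two-pass strategy has expected cost

$$2\sum_{i=0}^{N-1}(1-q/2)^i=(2/\ln4+o(1))N .$$

Each $b_i$ is retrieved with probability at most $\frac12(1-q/2)^{N-1}=\frac14+o(1)$. So $\mathrm{OPT}\le(2/\ln4+\frac12+o(1))N\le1.943N$.

Now fix a complete strategy of size at most $2^{N/10^5}$. Call index $i$ *live* if $y_i$ succeeds. A run *touches* $i$ when it retrieves $y_i$, $a_i$ or $b_i$. The *overhead* of a run is the cost of all its retrievals except those of $a_i$ and $b_i$ for live $i$. Call a context *regular* if, from every node, every initial part of the run satisfies

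$$\text{overhead}\;\ge\;2\cdot(\text{number of live indices touched})-N/100 .$$

To bound the probability of irregularity, fix a starting node, and reveal all three leaves of an index when it is first touched. That step changes the overhead minus twice the live count by $1-2y_i$ if it retrieves $y_i$, and by $2-4y_i$ otherwise. No other step decreases this quantity.

These changes form a martingale difference sequence with at most $N$ terms, each bounded by $2$. By Azuma's inequality, some partial sum falls below $-N/100$ with probability at most $Ne^{-N/80000}$. A union bound over the nodes shows that a context is regular with probability $1-o(1)$.

Given a random context $x$, obtain $x^0$ by making $a_i$ fail for every live $i$. The law of $x^0$ is pointwise at most $(1-q)^{-N}=4$ times the law of $x$. So, with probability $1-o(1)$, the context $x^0$ is regular, all its $b_i$ fail, and its number $L$ of live indices is within $N^{2/3}$ of $N/2$. Condition on such an $x^0$.

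On $x^0$, completeness forces the strategy to retrieve $a_i$ and $b_i$ for every live $i$. Let $c_\infty$ be the cost of this run. Let $c_j$ be its cost up to and including the first retrieval of the $j$th distinct live $a_i$. Suppose that $t$ distinct live $b_i$ have been retrieved by then. The rest of the run must touch at least $L-t$ live indices. Applying regularity to both parts of the run gives

$$c_j\ge4j+2t-N/100,\qquad c_\infty-c_j\ge2(L-j)+4(L-t)-N/100 .$$

Adding twice the first inequality to the second gives

$$c_j+c_\infty\ge6(L+j)-0.03N .$$

Given $x^0$, the live $a_i$ of $x$ succeed independently with probability $q$. The runs on $x$ and $x^0$ agree until one of these successes is retrieved. With $\omega_j=q(1-q)^{j-1}$, the conditional expected cost is therefore at least

$$\sum_{j\le L}\omega_jc_j+(1-q)^Lc_\infty .$$

Both $(1-q)^L$ and $\sum_{j\le L}\omega_j$ equal $\frac12+o(1)$, so this is at least $(1-o(1))\sum_{j\le L}\omega_j(c_j+c_\infty)$. Moreover,

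$$\sum_{j\le L}\omega_j(L+j)=\frac{1-(1-q)^L}q+L\big(1-2(1-q)^L\big)=\frac N{2\ln4}+o(N).$$

The expected cost is thus at least $(3/\ln4-0.015-o(1))N\ge2.148N$. $\square$

**Proof of Theorem 4.2:** In the first pass of the two-pass strategy, each index reached costs $2$ in expectation and yields a solution with probability $1/(4SR)$. The second pass is reached with probability at most $e^{-N/(4SR)}\le N^{-4}$, and costs at most $N^3$. So $\mathrm{OPT}\le9SR$.

Fix a strategy as in the theorem. Call a run *cheap* if it costs less than $SR^2/10$. A cheap run retrieves no $b_i$, and fewer than $SR/10$ of the $a_i$. Call a retrieval of $a_i$ *blind* if $y_i$ has not yet been retrieved, and *informed* if $y_i$ has been seen to succeed. Consider three events.

1. All the $y_i$ fail. This has probability at most $e^{-N/R}\le N^{-16}$.
2. Both $y_i$ and $a_i$ succeed for one of the first $\lfloor SR/10\rfloor$ blind retrievals. This has probability at most $1/40$.
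3. One of the first $2S$ informed retrievals succeeds. This has probability at most $1/2$.

By completeness, a cheap run outside the first event must see some $y_i$ and $a_i$ both succeed. Outside all three events, it must therefore make more than $2S$ informed retrievals. Just after the $2S$th, it is at some node $s$. It has seen at least $2S$ of the $y_i$ succeed, has retrieved no $b_i$, and has found no solution.

Let $V_s$ be the set of $i$ such that the strategy, started at $s$, answers $\mathcal S$ in the context where only $b_i$ succeeds. Overwrite that context with the outcomes seen so far. On the resulting context the real run passes through $s$, and afterwards reads no overwritten leaf, since retrievals are never repeated. Its answer is thus $\mathcal S$ exactly when $i\in V_s$. By completeness, $V_s$ is exactly the set of $i$ for which $y_i$ has been seen to succeed.

But $V_s$ depends on $s$ alone. The probability that, for some node $s$ with $|V_s|\ge2S$, all the $y_i$ with $i\in V_s$ succeed is at most $2^SR^{-2S}\le1/8$, since $R\ge2$.

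A run is therefore cheap with probability at most $N^{-16}+\frac1{40}+\frac12+\frac18<\frac34$. The expected cost is at least $SR^2/40\ge(R/360)\,\mathrm{OPT}$. $\square$
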